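# EXACT CONVERGENCE CONDITIONS AND SHARP DISCRETIZATION THRESHOLDS FOR STOCHASTIC APPROXIMATION OF MULTIVALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic projection scheme of Bai, Khan, Tammer, and Zălinescu on nested convex sets. The discrete operators have linear growth and are strongly monotone with bounded, possibly vanishing, moduli $c_n$. The noise is a martingale difference with bounded conditional variance, and the discrete solutions $w_n$ converge to $\bar u$. Their main theorem requires $\|w_n-\bar u\|=o(c_n)$. We find necessary and sufficient conditions for convergence, in mean square and almost surely, on all problems with given step sizes, moduli, and discrete solutions. Under the same step-size conditions, an error $o(c_n\log(1/c_n))$ suffices for Tikhonov regularization of a fixed monotone operator with $c_n\downarrow0$. An error $o(c_n^{1/3})$ suffices for a fixed convex functional if $c_n$ is nonincreasing and does not drop abruptly. For polynomial schedules with $c_n\to0$, neither $o$ can be replaced by $O$. For a fixed strongly convex functional, steps $t_0n^{-p}$, and discretization error $O(n^{-r})$, we improve the mean-square rate from $n^{-\min(p,r)}$ to $n^{-\min(p,3r/2)}$, with the usual restriction on $t_0$ when $p=1$. This rate is sharp for the scheme.

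**Keywords.** Expanding constraint sets; Multivalued variational inequalities; Rate of convergence; Stochastic approximation; Tikhonov regularization.

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space, and random variables are defined on a probability space with a filtration $\{\mathscr F_n\}$. We write $\mathbb E_n:=\mathbb E[\,\cdot\mid\mathscr F_n]$. A multivalued variational inequality is approximated by the problems of finding $w_n\in C_n$ and $w_n^*\in F_n(w_n)$ with

$$\langle w_n^*,v-w_n\rangle\ge0\quad\text{for all }v\in C_n, \tag{1.1}$$

where $C_n\subset H$ is non-empty, closed, and convex, and $F_n:C_n\rightrightarrows H$. Bai, Khan, Tammer, and Zălinescu [1] take one noisy projection step on each of these problems:

$$u_{n+1}=P_{C_n}\big(u_n-t_n(u_n^*+\xi_n)\big),\qquad u_n^*\in F_n(u_n). \tag{1.2}$$

Here $t_n>0$, and $u_1$ is square-integrable with values in $C_1$. The variables $u_n,u_n^*$ are $\mathscr F_n$-measurable, and $\xi_n$ is $\mathscr F_{n+1}$-measurable. We call the following the *basic assumptions*, keeping the labels of [1].

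- $(T_1)$ $F_n$ is measurable, has non-empty closed convex values, and is strongly monotone on $C_n$ with modulus $c_n>0$. The sequence $\{c_n\}$ is bounded.
- $(T_2)$ $\|v^*\|\le\kappa\|v\|+\ell$ for $v\in C_n$ and $v^*\in F_n(v)$, with $\kappa,\ell$ independent of $n$.
- $(T_3)$ $C_n\subset C_{n+1}$.
- $(T_4)$ The problems (1.1) have solutions, and $w_n\to\bar u$ strongly.
- $(T_6)$ $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|\xi_n\|^2\le\sigma^2$.

For a consistent discretization, $\bar u$ solves the original problem [1, Remark 2.1]. The main theorem of [1] (Theorem 2.1 there) gives $\mathbb E\|u_n-\bar u\|^2\to0$ when, in addition,

$$\sum_n t_nc_n=\infty,\qquad \frac{t_n}{c_n}\to0,\qquad \frac{\|w_n-\bar u\|}{c_n}\to0. \tag{$T_5$}$$

Our aim is to determine how far $(T_5)$ can be weakened. We do so in general and for the following two classes.

**Example 1.1** (Regularized Galerkin Schemes)**.** Let $F_n=S+c_nI$ with a fixed monotone operator $S$ and $c_n\downarrow0$. The last condition in $(T_5)$ is severe here. If $C_n=H$ and $S$ is $L$-Lipschitz, then $c_n\|w_n\|=\|Sw_n-S\bar u\|\le L\|w_n-\bar u\|$, so the condition forces $\bar u=0$.

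**Example 1.2** (Non-smooth Convex Minimization)**.** Let $F_n=\partial J+c_nI$ with a fixed convex functional $J$ and nonincreasing $c_n$. Constant $c_n$ corresponds to strongly convex minimization. The convex learning, control, and imaging models in [1] are of this type, after regularization where necessary.

Scheme (1.2) descends from Robbins and Monro [2] and from the deterministic methods of Kluge and Telschow [3]. Iterative regularization was developed by Bakushinskii [4] and extended to perturbed sets in [5]. Stochastic versions include [6] and, for smooth unconstrained minimization, [7]. Geiersbach and Wollner [8] combine stochastic gradients with mesh refinement by treating the mesh error as a bias.

A second line of work assumes that the path of solutions has finite length or moves slowly relative to the modulus. See Attouch and Cominetti [9], Cominetti [10], and also [11]. Theorems 2.3 and 3.3 of [1] are of this kind. Their hypotheses are verified in [1] only for a fixed constraint set, and expanding sets are left there as an open direction.

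**Main Contributions.** By a *polynomial schedule* we mean

$$t_n=t_0n^{-p},\quad c_n=c_0n^{-k},\qquad t_0,c_0>0,\quad 0\le k<p,\quad p+k\le1. \tag{1.3}$$

Under the basic assumptions, we prove the following.

- **An exact criterion.** Theorem 2.1 replaces $\bar u$ in $(T_5)$ by a running average of $\{w_n\}$, and replaces the limits by averaged limits. The resulting conditions are necessary and sufficient for convergence on all problems with the given $t_n,c_n,w_n$. They contain Theorems 2.1, 2.3, 3.1, and 3.3 of [1].
- **Expanding sets.** Theorem 3.1 and Corollary 4.1 treat Examples 1.1 and 1.2 with no hypothesis on the increments of $w_n$. For polynomial schedules with $k>0$, the thresholds for mean-square convergence are given below. In each row, $o$ cannot be replaced by $O$.

| Operators | Sufficient bound on $\Vert w_n-\bar u\Vert$ | Sharpness |
|---|---|---|
| arbitrary $F_n$ | $o(c_n)$, from [1] | Remark 2.1 |
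| $S+c_nI$ | $o(c_n\log(1/c_n))$ | Theorem 3.2 |
| $\partial J+c_nI$ | $o(c_n^{1/3})$ | Theorem 4.2 |

- **A sharp rate.** In Example 1.2 with $k=0$ and $\|w_n-\bar u\|=O(n^{-r})$, the exponent $\min(p,r)$ of [1, Theorem 2.2(a)] improves to $q=\min(p,3r/2)$, provided $2t_0c_0>q$ when $p=1$. No larger exponent holds for this class.

Section 2 proves the exact criterion. Section 3 treats monotone operators, and Section 4 treats minimization. Section 5 concludes, and Appendix A contains the recursive inequalities.

## 2. Exact Conditions for Mean-Square and Almost Sure Convergence

The letter $K$ denotes constants that are independent of the running indices and may change between lines. Put $\alpha_n:=t_nc_n$. When $\sum\alpha_n=\infty$, let $W_n$ be the shortest interval of integers starting at $n$ with $\sum_{m\in W_n}\alpha_m\ge1$. We call a non-negative sequence $\{b_n\}$ *negligible* if

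$$\lim_{n\to\infty}\sum_{m\in W_n}b_m=0.$$

Define the running average of the discrete solutions by

$$v_1:=w_1,\qquad v_{n+1}:=(1-t_n)v_n+t_nw_n.$$

The conditions replacing $(T_5)$ are:

- $(A_1)$ $\sum\alpha_n=\infty$, and $\{t_n^2\}$ is negligible.
- $(A_2)$ $\{t_n\|w_n-v_n\|\}$ is negligible.

Under $(A_1)$ we have $t_n\to0$, $\alpha_n\to0$, and $\sum t_n=\infty$. Hence $v_n\to\bar u$, and $\sum_{m\in W_n}\alpha_m\le2$ for large $n$. Summable sequences and sequences of order $o(\alpha_n)$ are therefore negligible. Likewise, $(A_1)$ holds if $\sum\alpha_n=\infty$ and either $t_n/c_n\to0$ or $\sum t_n^2<\infty$.

A *noise-free trajectory* is a deterministic sequence with $x_1\in C_1$ and $x_{n+1}=P_{C_n}(x_n-t_nx_n^*)$, where $x_n^*\in F_n(x_n)$. By $(T_3)$, both $x_n$ and $u_n$ belong to $C_n$. We begin with a standard comparison.

**Lemma 2.1** (Removal of the Noise)**.** *Let the basic assumptions and $(A_1)$ hold, and let $\{x_n\}$ be a noise-free trajectory. Then $u_n\to\bar u$ in mean square if and only if $x_n\to\bar u$. If $x_n\to\bar u$ and $\sum t_n^2<\infty$, then also $u_n\to\bar u$ almost surely.*

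*Proof.* Put $V_n:=\|u_n-x_n\|^2$. Non-expansivity of $P_{C_n}$, together with $(T_1)$, $(T_2)$, and $(T_6)$, gives

$$\mathbb E_nV_{n+1}\le(1-2\alpha_n)V_n+Kt_n^2\big(1+V_n+\min\{\|u_n\|^2,\|x_n\|^2\}\big).$$

If either sequence converges in the stated sense, the minimum has bounded expectation, and Lemma A.1 yields $\mathbb EV_n\to0$. The last assertion follows from Lemma A.2. □

Given sequences $\{c_n\}$ and $\{w_n\}\subset H$, call a problem *compatible* if it is posed in a separable Hilbert space containing $H$ and satisfies the basic assumptions with these moduli and discrete solutions. The starting point, selections, and noise are part of the problem.

**Theorem 2.1** (Exact Convergence Criterion)**.** *Let $t_n>0$, let $\{c_n\}$ be positive and bounded, and let $w_n\to\bar u$ in $H$.*

*(a) The iterates (1.2) converge to $\bar u$ in mean square for every compatible problem if and only if $(A_1)$ and $(A_2)$ hold.*

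*(b) They converge to $\bar u$ almost surely for every compatible problem if and only if $\sum\alpha_n=\infty$, $\sum t_n^2<\infty$, and $(A_2)$ holds.*

*Proof.* Write $g_n:=w_n-v_n$. Under $(A_1)$, $g_n\to0$.

Step 1 (sufficiency). By Lemma 2.1, it suffices to treat a noise-free trajectory. Put $r_n:=\|x_n-v_n\|$. Then $\|x_n^*\|\le K(1+r_n)$ and $\|x_{n+1}-x_n\|\le t_n\|x_n^*\|$. By (1.1) and $(T_1)$, $\langle x_n^*,x_n-w_n\rangle\ge c_n\|x_n-w_n\|^2$. Consequently,

$$
\begin{aligned}
\|x_{n+1}-w_n\|^2-\|x_n-w_n\|^2&\le-2\alpha_n\|x_n-w_n\|^2+t_n^2\|x_n^*\|^2\\
&\le-\alpha_nr_n^2+2\alpha_n\|g_n\|^2+t_n^2\|x_n^*\|^2.
\end{aligned}
$$

Replacing $w_n$ by $v_n$ on the left adds $2\langle x_{n+1}-x_n,g_n\rangle$. Moreover, $\|v_{n+1}-v_n\|=t_n\|g_n\|$ and $\|x_{n+1}-v_n\|\le K(1+r_n)$. Thus

$$r_{n+1}^2\le(1-\alpha_n)r_n^2+K\big(\alpha_n\|g_n\|^2+t_n^2+t_n\|g_n\|\big)(1+r_n^2).$$

Lemma A.1 gives $r_n\to0$, so $x_n\to\bar u$.

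Step 2 (necessity of the step-size conditions). Take $C_n=H\times\mathbb R$, $F_n(u)=c_n(u-w_n)$, and $u_1=0$, with noise only in the last coordinate. That coordinate obeys $s_{n+1}=(1-\alpha_n)s_n-t_n\xi_n$.

For (a), independent random signs $\xi_n$ give

$$\mathbb Es_{n+1}^2=(1-\alpha_n)^2\,\mathbb Es_n^2+t_n^2, \tag{2.1}$$

so mean-square convergence forces $t_n\to0$.

For (b), take independent $\xi_n$ equal to each of $\pm1/t_n$ with probability $\frac12\min(1,t_n^2)$, and equal to zero otherwise. Then $(T_6)$ holds and $\mathbb P(|s_{n+1}|\ge1\mid\mathscr F_n)\ge\frac12\min(1,t_n^2)$. By the conditional Borel–Cantelli lemma, almost sure convergence forces $\sum t_n^2<\infty$. This obstruction is well known; compare [12].

In both cases there is $n_0$ with $t_n<1$ and $\alpha_n<1$ for $n\ge n_0$. A single random sign at time $n_0$ gives $|s_{n+1}|=t_{n_0}\prod_{n_0<m\le n}(1-\alpha_m)$. Hence $\sum\alpha_n=\infty$, which establishes $(A_1)$ in case (b). In case (a), (2.1) implies $t_m^2\le\mathbb Es_{m+1}^2-\mathbb Es_m^2+2\alpha_m\mathbb Es_m^2$, and summation over $W_n$ establishes $(A_1)$.

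Step 3 (a problem adapted to the path). For $n\ge n_0$, let $\hat g_n:=g_n/\|g_n\|$, with $\hat g_n:=0$ if $g_n=0$, and put

$$\pi_n:=\sum_{m\ge n}t_m\prod_{i=n}^{m-1}(1-t_i)\,\hat g_m.$$

Then $\|\pi_n\|\le1$ and $\pi_n=t_n\hat g_n+(1-t_n)\pi_{n+1}$, so $\|\pi_{n+1}-\pi_n\|\le2t_n$. Since $g_{n+1}=(1-t_n)g_n+w_{n+1}-w_n$, the numbers $\omega_n:=\langle\pi_n,g_n\rangle$ tend to zero and satisfy

$$\langle\pi_{n+1},w_{n+1}-w_n\rangle=t_n\|g_n\|+\omega_{n+1}-\omega_n. \tag{2.2}$$

The unit vectors $e_n:=\big(-\pi_n/2,\sqrt{1-\|\pi_n\|^2/4}\,\big)$ of $H\times\mathbb R$ satisfy $\|e_{n+1}-e_n\|\le\|\pi_{n+1}-\pi_n\|$. Let $R_n$ be the planar rotation that takes $e_n$ to $e_{n+1}$ and fixes the orthogonal complement of these vectors. Then $\|I-R_n\|=\|e_{n+1}-e_n\|\le2t_n$. On $C_n=H\times\mathbb R$, define

$$F_n(u):=B_n(u-w_n),\qquad B_n:=\frac{I-(1-\alpha_n)R_n}{t_n},$$

with $B_n:=c_nI$ for $n<n_0$. We have $\langle B_nu,u\rangle\ge c_n\|u\|^2$ and $\|B_n\|\le2+c_n$. With zero noise and a deterministic start, this is a compatible problem.

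Step 4 (necessity of $(A_2)$). For $n\ge n_0$, its trajectory satisfies $x_{n+1}-w_n=(1-\alpha_n)R_n(x_n-w_n)$. With $a_n:=\langle x_n-w_n,e_n\rangle$, it follows that

$$a_{n+1}=(1-\alpha_n)a_n+\tfrac12\langle\pi_{n+1},w_{n+1}-w_n\rangle.$$

By (2.2),

$$t_n\|g_n\|=2(a_{n+1}-a_n)+2\alpha_na_n-(\omega_{n+1}-\omega_n).$$

If $x_n\to\bar u$, then $a_n\to0$, and summation over $W_n$ proves $(A_2)$. □

**Corollary 2.1** (Splitting of the Discretization Error)**.** *Under $(A_1)$, condition $(A_2)$ holds if and only if there is a sequence $z_n\to\bar u$ for which*

$$b_n:=\|z_{n+1}-z_n\|+t_n\|w_n-z_n\|$$

*is negligible.*

*Proof.* If $(A_2)$ holds, take $z_n=v_n$. Conversely, $r_n:=\|v_n-z_n\|$ tends to zero and satisfies $r_{n+1}\le(1-t_n)r_n+b_n$ for large $n$. Therefore $t_n\|w_n-v_n\|\le r_n-r_{n+1}+2b_n$, and we sum over $W_n$. □

**Remark 2.1** (Comparison with [1])**.** (1) The choice $z_n=\bar u$ recovers Theorems 2.1 and 3.1 of [1]. The choice $z_n=w_n$ recovers Theorem 2.3 of [1], which assumes $\|w_n-w_{n-1}\|=o(\alpha_n)$. By the Cauchy–Schwarz inequality, it also recovers Theorem 3.3 of [1], which assumes $\sum\|w_n-w_{n-1}\|^2/\alpha_n<\infty$.

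(2) Take (1.3) with $k>0$ and a unit vector $e$. The path $w_n=\bar u+(1+(-1)^nc_n)e/\log(n+1)$ violates the hypotheses of all four theorems. It satisfies $(A_2)$, with $z_n=\bar u+e/\log(n+1)$.

(3) For the same schedule, $w_n=\bar u+(-1)^nc_ne$ violates $(A_2)$, because $\|g_n\|+\|g_{n+1}\|\ge\|w_{n+1}-w_n\|\ge c_n$ for large $n$. An error $O(c_n)$ is thus insufficient for arbitrary families $F_n$.

## 3. Vanishing Regularization on Expanding Sets

The operators in Step 3 above change freely with $n$. We now consider the structure used in [1, Theorem 3.4], but allow the sets to expand.

- $(G)$ $F_n=S+c_nT$ on $C_n$, and $c_n$ is nonincreasing with limit zero. On $\bigcup_nC_n$, the operator $S$ is monotone, and $T$ is single-valued and strongly monotone with modulus $1$. Moreover, $\sup_n\|Tw_n\|<\infty$.

At time $n$, convex combinations of past solutions are feasible, while convex combinations of future solutions satisfy a useful monotonicity inequality. The next lemma finds nearby points of the two kinds that seldom need to be changed. It is a quantitative Hilbert-space form of James's criterion for super-reflexivity [13]. The logarithm is the one in the margin bound of Forster et al. [14]. We include a proof.

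**Lemma 3.1** (Past and Future Convex Hulls)**.** *Let $w_a,\dots,w_b$ lie in a ball of radius $\varepsilon$, and let $M\ge1$ be an integer. Put $A_n:=\operatorname{conv}\{w_a,\dots,w_n\}$ and $B_n:=\operatorname{conv}\{w_n,\dots,w_b\}$. Then $\{a,\dots,b\}$ can be partitioned into at most $3M$ intervals $I$ satisfying*

$$\operatorname{dist}(A_{\min I},B_{\max I})\le\eta:=\frac{15\,\varepsilon}{\log(M+1)}.$$

*Proof.* Center the ball at zero. Let $n_1:=a$. Let $n_{i+1}$ be the least $n\in(n_i,b]$ with $\operatorname{dist}(A_{n_i},B_n)>\eta$, as long as there is one. The intervals beginning at these indices have the required property, so it remains to count them.

Suppose that $n_{3M}$ exists. Put $y_i:=w_{n_i}$ for $1\le i\le3M$, put $y_i:=0$ for all other integers $i$, and set

$$Y_i:=\sum_{l=1}^M\frac{y_{i+l}-y_{i-l}}{l}.$$

For $M<i\le2M$, separation of $A_{n_i}$ from $B_{n_{i+1}}$ gives a unit vector $e_i$ with $\langle e_i,y_{i+l}-y_{i-l}\rangle>\eta$ for $1\le l\le M$. Hence $\|Y_i\|>15\varepsilon$ for these $i$.

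We also have the classical bound $|\sum_{l\le M}\sin(l\theta)/l|\le\pi+1$. Indeed, for $0<\theta\le\pi$, the terms with $l\le\pi/\theta$ contribute at most $\pi$, and Abel summation bounds the rest by $1$. Parseval's identity now gives

$$225M\varepsilon^2<\sum_i\|Y_i\|^2\le4(\pi+1)^2\sum_i\|y_i\|^2\le12(\pi+1)^2M\varepsilon^2.$$

This is impossible, since $12(\pi+1)^2<225$. □

**Theorem 3.1** (Logarithmic Threshold)**.** *Let the basic assumptions, $(A_1)$, and $(G)$ hold. If*

$$\|w_n-\bar u\|=o\big(c_n\log(1/c_n)\big),$$

*then $u_n\to\bar u$ in mean square. If also $\sum t_n^2<\infty$, the convergence is almost sure.*

*Proof.* Step 1 (comparison points). The sets $G_j:=\{n:(j+1)^{-3}<c_n\le j^{-3}\}$ are finite intervals covering all large $n$. We ignore the empty ones. By hypothesis,

$$\varepsilon_j:=\max_{n\in G_j}\|w_n-\bar u\|=o(j^{-3}\log j).$$

Apply Lemma 3.1 to $G_j$ with $M=j$. On each resulting interval, let $(z_n,z_n')$ be one fixed closest pair of the two hulls. For $n\in G_j$ we then have

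$$z_n\in C_n,\qquad z_n'\in\operatorname{conv}\{w_m:m\in G_j,\ m\ge n\},\qquad\|z_n-z_n'\|=o(c_n).$$

Furthermore, $\|z_n-\bar u\|\le\varepsilon_j$. There are at most $3j$ intervals in $G_j$, and $\sum_jj\varepsilon_j<\infty$. Hence $\sum_n\|z_{n+1}-z_n\|<\infty$.

Step 2 (monotonicity). Let $\{x_n\}$ be a noise-free trajectory and $r_n:=\|x_n-z_n\|$. Take $n\le m$ in $G_j$. Since $x_n\in C_m$, we have $\langle w_m^*,x_n-w_m\rangle\ge0$. By $(G)$,

$$\langle x_n^*,x_n-w_m\rangle\ge c_n\|x_n-w_m\|^2+(c_n-c_m)\langle Tw_m,x_n-w_m\rangle.$$

Here $c_n-c_m=o(c_n)$ and $\|z_n-w_m\|\le2\varepsilon_j$. The right-hand side is therefore at least $\frac12c_nr_n^2-o(c_n)(1+r_n)$, uniformly in $m$. Taking convex combinations gives the same lower bound for $\langle x_n^*,x_n-z_n'\rangle$. Since $\|x_n^*\|\le K(1+r_n)$ and $\|z_n-z_n'\|=o(c_n)$, we obtain

$$\langle x_n^*,x_n-z_n\rangle\ge\tfrac12c_nr_n^2-o(c_n)(1+r_n).$$

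Step 3 (recursion). As $z_n\in C_n$, we have $r_{n+1}\le\|x_n-t_nx_n^*-z_n\|+\|z_{n+1}-z_n\|$. Squaring yields

$$r_{n+1}^2\le(1-\alpha_n)r_n^2+\big(o(\alpha_n)+Kt_n^2+K\|z_{n+1}-z_n\|\big)(1+r_n^2).$$

Lemmas A.1 and 2.1 finish the proof. □

The counterexample below forces a rotation at its resonant frequency. Rotations are a familiar obstruction to convergence for monotone operators; compare [15].

**Theorem 3.2** (Sharpness of the Logarithm)**.** *For every schedule (1.3) with $k>0$, there are finite-dimensional sets $C_n$ and operators $F_n=S+c_nI$ satisfying $(T_1)$–$(T_4)$ and $(G)$, with $\bar u=0$ and*

$$\|w_n\|=O\big(c_n\log(1/c_n)\big),$$

*such that $\mathbb E\|u_n\|^2\not\to0$ for every starting point and every noise satisfying $(T_6)$.*

*Proof.* Put $\tau_n:=\sum_{m<n}t_m$, $I_j:=\{n:(j-1)\pi\le\tau_n<j\pi\}$, and $\gamma_j:=j^{-k/(1-p)}$. As $j\to\infty$,

$$c_n\asymp\gamma_j\ \ (n\in I_j),\qquad\sum_{n\in I_j}t_n\to\pi,\qquad\sum_{n\in I_j}t_n^2=o(\gamma_j).$$

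Also $\sum\gamma_j=\infty$, since $k\le1-p$.

Step 1 (two families of vectors). We construct $\psi_i,\zeta_l\in\ell^2$ such that

$$\|\psi_i\|=\sqrt2,\qquad\|\zeta_l\|\le K\gamma_l\log(2l),\qquad\langle\psi_i,\zeta_l\rangle=\gamma_l\mathbf 1_{l<i}+\gamma_i\mathbf 1_{l\le i}. \tag{3.1}$$

We use the Rademacher–Menshov dyadic decomposition. For $q\ge0$, let $\mathscr D_q$ consist of the dyadic subintervals of $\{2^q,\dots,2^{q+1}-1\}$, and write $q(D)=q$ for $D\in\mathscr D_q$. Take orthonormal vectors $e_0$ and $e_D$, $D\in\bigcup_q\mathscr D_q$. For $2^q\le i<2^{q+1}$, put

$$\psi_i:=e_0+(q+1)^{-1/2}\sum_{D\ni i}e_D.$$

Partition $\{1,\dots,m\}$ into $O(\log 2m)$ of these intervals, and let $\chi_m$ be the sum of $\sqrt{q(D)+1}\,e_D$ over the partition. Then $\|\chi_m\|\le K\log(2m)$ and $\langle\psi_i,\chi_m\rangle=\mathbf 1_{i\le m}$. With $\chi_0:=0$, (3.1) holds for

$$\zeta_l:=\gamma_l(e_0-\chi_l)+\sum_{m\ge l}(\gamma_m-\gamma_{m+1})(\chi_m-\chi_{l-1}).$$

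The matrix in (3.1) is triangular with non-zero diagonal, so the $\zeta_l$ are linearly independent. Define $\Psi$ linearly on their span by $\Psi\zeta_l=\psi_l$. Since $\langle\psi_i,\zeta_l\rangle+\langle\psi_l,\zeta_i\rangle=\gamma_i+\gamma_l$, all $\zeta,\zeta'\in\operatorname{conv}\{\zeta_l\}$ satisfy

$$\|\Psi\zeta\|\le\sqrt2,\qquad\langle\Psi\zeta-\Psi\zeta',\zeta-\zeta'\rangle=0. \tag{3.2}$$

Step 2 (the problem). Regard $H:=\mathbb C\times\mathbb R\times\ell^2$ as a real Hilbert space. Write its points as $(y,h)$ with $h=(b,\zeta)$. Put $b^l:=(-1)^{l-1}\gamma_l$ and $h^l:=(b^l,\zeta_l)$. Define

$$C_n:=\mathbb C\times\operatorname{conv}\{h^1,\dots,h^j\}\quad(n\in I_j),\qquad S(y,b,\zeta):=(\mathrm iy-b,\ \operatorname{Re}y,\ \Psi\zeta).$$

By (3.2), $S$ is monotone and has linear growth on $\bigcup C_n$. It is affine on each finite-dimensional set $C_n$, so $w_n$ exists and is unique.

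For $h=\sum_{l\le j}\lambda_lh^l$ in the convex hull, set $\rho_j(h):=\sum_{l<j}\lambda_l\gamma_l$. By (3.1),

$$|b-b^j|\le2\rho_j(h),\qquad\|h-h^j\|\le K\log(2j)\rho_j(h),\qquad\langle\psi_j,\zeta-\zeta_j\rangle=\rho_j(h). \tag{3.3}$$

Consequently, for $|y|\le\frac18$, large $j$, and $n\in I_j$,

$$\big\langle(\operatorname{Re}y,\Psi\zeta)+c_nh,\ h-h^j\big\rangle\ge\big\langle(\operatorname{Re}y,\psi_j)+c_nh^j,\ h-h^j\big\rangle\ge\tfrac12\rho_j(h). \tag{3.4}$$

The second inequality shows that $w_n=(b^j/(\mathrm i+c_n),h^j)$ for large $n$. This gives the claimed bound on $\|w_n\|$.

Step 3 (the second component follows $h^j$). By Lemma 2.1, it remains to exclude a noise-free trajectory $x_n=(y_n,h_n)\to0$. For such a trajectory and large $j$, (3.4) gives

$$\|h_{n+1}-h^j\|^2\le\|h_n-h^j\|^2-t_n\rho_j(h_n)+Kt_n^2,\qquad n\in I_j. \tag{3.5}$$

Put $P_j:=\sum_{n\in I_j}t_n\rho_j(h_n)$. Let $D_j$ and $D_j'$ be the values of $\|h_n-h^j\|$ at $n=\min I_j$ and $n=\min I_{j+1}$, respectively. Summing (3.5) gives $(D_j')^2\le D_j^2-P_j+o(\gamma_j)$.

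Some $n\in I_j$ has $\rho_j(h_n)\le P_j$. Summing (3.5) from that index and using (3.3) gives $D_j'\le K\log(2j)P_j+o(\sqrt{\gamma_j})$. Since $D_{j+1}\le D_j'+K\gamma_j\log(2j)$, the two estimates imply

$$D_{j+1}^2\le D_j^2-\tfrac12P_j+o(\gamma_j).$$

Therefore $\sum_{j\le N}P_j=o\big(\sum_{j\le N}\gamma_j\big)$.

Step 4 (resonance). We have $y_{n+1}=(1-\mathrm it_n-\alpha_n)y_n+t_nb_n$. Thus $Y_n:=e^{\mathrm i\tau_n}y_n$ satisfies

$$Y_{n+1}-Y_n=t_ne^{\mathrm i\tau_{n+1}}b_n+o(\alpha_n).$$

A Riemann sum gives $\sum_{n\in I_j}t_nb^j\sin\tau_{n+1}=(2+o(1))\gamma_j$. By (3.3), $\operatorname{Im}Y_n$ increases over $I_j$ by at least $(2+o(1))\gamma_j-2P_j$. Step 3 and $\sum\gamma_j=\infty$ make $\{Y_n\}$ unbounded, a contradiction. □

## 4. Convex Minimization: A Cube-Root Threshold and Sharp Rates

For minimization problems, the decrease of the objective limits the distance that the proximal point method can travel. We exploit this under the following hypotheses.

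- $(P)$ There are lower semicontinuous functions $f_n$, finite on $C_n$ and equal to $+\infty$ elsewhere, such that $f_n-\frac{c_n}2\|\cdot\|^2$ is convex, $F_n\subset\partial f_n$, and $f_{n+1}\le f_n$. Moreover, $f_*:=\inf_nf_n(w_n)>-\infty$.
- $(R)$ There is $\Lambda\ge0$ with $c_n\le(1+\Lambda\alpha_n)c_{n+1}$ for large $n$.

Every schedule (1.3) satisfies $(A_1)$ and $(R)$. Put

$$\varepsilon_n:=\sup_{m\ge n}\|w_m-\bar u\|,\qquad\delta_n:=f_n(w_n)-f_*.$$

We compare (1.2) with the deterministic sequence

$$y_1\in C_1,\qquad y_{n+1}:=\operatorname*{argmin}_y\Big\{f_n(y)+\frac{\|y-y_n\|^2}{2t_n}\Big\},$$

which is used only in the analysis. Comparisons of explicit and implicit schemes are classical [16], as is energy decrease for a nonincreasing family of functions [11]. The additional ingredient is a Lyapunov function containing the square root of the energy, in the spirit of Łojasiewicz's length estimates.

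**Lemma 4.1** (Estimates for the Proximal Sequence)**.** *Let the basic assumptions, $(A_1)$, $(P)$, and $(R)$ hold, and let $\theta\in[1,2)$. There are numbers $L_n\ge\|y_n-\bar u\|^2$ such that, for large $n$,*

$$L_{n+1}\le(1-\theta\alpha_n)L_n+K\alpha_n\big(\varepsilon_n^2+\varepsilon_n\sqrt{\delta_n/c_n}\big). \tag{4.1}$$

*If $\{y_n\}$ is bounded, then $V_n:=\|u_n-y_n\|^2$ satisfies, for large $n$,*

$$\mathbb E_nV_{n+1}\le(1-\theta\alpha_n)V_n+Kt_n^2(1+V_n). \tag{4.2}$$

*Proof.* Put $\Delta_n:=y_{n+1}-y_n$, so that $-\Delta_n/t_n\in\partial f_n(y_{n+1})$. Define

$$X_n:=\|y_n-\bar u\|^2,\qquad E_{n+1}:=f_n(y_{n+1})-f_*,\qquad\Gamma_n:=E_{n+1}-\delta_n.$$

Since $w_n$ minimizes $f_n$, we have $\Gamma_n\ge\frac{c_n}2\|y_{n+1}-w_n\|^2$. Test the subgradient inequality at $y_n$, using $f_n(y_n)\le f_{n-1}(y_n)$, and test it at $w_n$. This gives

$$\|\Delta_n\|^2\le t_n(E_n-E_{n+1}),\qquad\langle\Delta_n,y_{n+1}-w_n\rangle\le-t_n\Gamma_n-\tfrac{\alpha_n}2\|y_{n+1}-w_n\|^2. \tag{4.3}$$

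Step 1 (distance). Choose $\eta>0$ with $2-2\eta>\theta$. From $X_{n+1}-X_n\le2\langle\Delta_n,y_{n+1}-\bar u\rangle$, (4.3), and the lower bound on $\Gamma_n$,

$$X_{n+1}-X_n\le-2\eta t_n\Gamma_n-(2-\eta)\alpha_n\|y_{n+1}-w_n\|^2+2\varepsilon_n\|\Delta_n\|.$$

Young's inequality gives $(2-\eta)\|y_{n+1}-w_n\|^2\ge(2-2\eta)X_{n+1}-K\varepsilon_n^2$. Hence

$$\big(1+(2-2\eta)\alpha_n\big)X_{n+1}\le X_n-2\eta t_n\Gamma_n+2\varepsilon_n\|\Delta_n\|+K\alpha_n\varepsilon_n^2. \tag{4.4}$$

Step 2 (length). Let $D:=\sqrt{E_n}-\sqrt{E_{n+1}}\ge0$. For $\alpha_n\le1$, (4.3) and the arithmetic–geometric mean inequality yield

$$\sqrt{c_n}\,\|\Delta_n\|\le\sqrt{D\cdot\alpha_n\big(D+2\sqrt{E_{n+1}}\big)}\le D+\alpha_n\sqrt{E_{n+1}}.$$

Set $Z_n:=\varepsilon_n\sqrt{E_n/c_n}$ and $\widetilde Z_n:=\varepsilon_n\sqrt{E_{n+1}/c_n}$. The last estimate becomes $\varepsilon_n\|\Delta_n\|\le Z_n-(1-\alpha_n)\widetilde Z_n$. Since $\varepsilon_n$ is nonincreasing, $(R)$ gives $Z_{n+1}\le(1+\Lambda\alpha_n)\widetilde Z_n$. Therefore

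$$
\begin{aligned}
\varepsilon_n\|\Delta_n\|+(1+2\alpha_n)Z_{n+1}&\le Z_n+K\alpha_n\widetilde Z_n\\
&\le Z_n+\eta t_n\Gamma_n+K\alpha_n\big(\varepsilon_n^2+\varepsilon_n\sqrt{\delta_n/c_n}\big).
\end{aligned} \tag{4.5}
$$

The second line uses $\sqrt{E_{n+1}}\le\sqrt{\Gamma_n}+\sqrt{\delta_n}$ and Young's inequality.

Add twice (4.5) to (4.4), and put $L_n:=X_n+2Z_n$. We obtain

$$\big(1+(2-2\eta)\alpha_n\big)L_{n+1}\le L_n+K\alpha_n\big(\varepsilon_n^2+\varepsilon_n\sqrt{\delta_n/c_n}\big).$$

As $\alpha_n\to0$ and $2-2\eta>\theta$, this proves (4.1).

Step 3 (noise). Strong monotonicity of $\partial f_n$ gives

$$\langle t_nu_n^*+\Delta_n,u_n-y_{n+1}\rangle\ge\alpha_n\|u_n-y_{n+1}\|^2.$$

Since $y_{n+1}\in C_n$, it follows that

$$
\begin{aligned}
\mathbb E_nV_{n+1}&\le(1-2\alpha_n)\|u_n-y_{n+1}\|^2+2\langle\Delta_n,u_n-y_{n+1}\rangle+t_n^2(\|u_n^*\|^2+\sigma^2)\\
&\le V_n-\|\Delta_n\|^2-2\alpha_n\|u_n-y_{n+1}\|^2+Kt_n^2(1+V_n).
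\end{aligned}
$$

Finally, $\theta V_n\le2\|u_n-y_{n+1}\|^2+K\|\Delta_n\|^2$, and $K\alpha_n\le1$ for large $n$. This proves (4.2). □

**Theorem 4.1** (Convergence and Rates for Minimization)**.** *Let the basic assumptions, $(A_1)$, $(P)$, and $(R)$ hold.*

*(a) If $\varepsilon_n^2\delta_n/c_n\to0$, then $u_n\to\bar u$ in mean square. If also $\sum t_n^2<\infty$, the convergence is almost sure.*

*(b) Assume (1.3), $\varepsilon_n=O(n^{-r})$, $\delta_n=O(n^{-s})$, and*

$$q:=\min\Big(p-k,\ 2r,\ r+\frac{s-k}2\Big)>0.$$

*If $p+k=1$, assume also $2t_0c_0>q$. Then $\mathbb E\|u_n-\bar u\|^2=O(n^{-q})$.*

*Proof.* For (a), Lemma A.1 applied to (4.1) gives $y_n\to\bar u$. We then apply Lemmas A.1 and A.2 to (4.2).

For (b), part (a) shows that $\{y_n\}$ and $\{\mathbb EV_n\}$ are bounded. The additive terms in (4.1) and in the expectation of (4.2) are thus $O(\alpha_nn^{-q})$. Apply Lemma A.3 to both recursions, choosing $\theta$ with $\theta t_0c_0>q$ if $p+k=1$. □

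**Corollary 4.1** (Cube-Root Threshold)**.** *Let the basic assumptions, $(A_1)$, and $(R)$ hold. Suppose that $F_n=\partial J+c_nI$ on $C_n$, where $J$ is proper, convex, and lower semicontinuous, and $c_n$ is nonincreasing. Put $d_n:=\operatorname{dist}(\bar u,C_n)$.*

*(a) The conclusions of Theorem 4.1(a) hold if $\varepsilon_n^2d_n/c_n\to0$. In particular, they hold if*

$$\|w_n-\bar u\|=o(c_n^{1/3})\qquad\text{or}\qquad d_n=O(c_n).$$

*(b) Assume (1.3) with $k=0$, and let $\|w_n-\bar u\|=O(n^{-r})$ with $r>0$. If $p=1$, assume $2t_0c_0>\min(1,3r/2)$. Then*

$$\mathbb E\|u_n-\bar u\|^2=O\big(n^{-\min(p,3r/2)}\big).$$

*Proof.* Take $f_n=J+\frac{c_n}2\|\cdot\|^2$ on $C_n$, and let $z_n:=P_{C_n}\bar u$. For $m>n$, condition $(T_2)$ provides a uniformly bounded subgradient of $f_m$ at $z_n$. Hence

$$f_n(w_n)\le f_n(z_n)\le f_m(w_m)+K\|z_n-w_m\|+K(c_n-c_m).$$

The values $f_m(w_m)$ are nonincreasing. Letting $m\to\infty$ proves $(P)$, with

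$$\delta_n\le K\big(d_n+c_n-\lim_mc_m\big).$$

This gives the first assertion of (a). Next, $d_n\le\varepsilon_n$, and monotonicity of $c_n$ shows that $\|w_n-\bar u\|=o(c_n^{1/3})$ implies $\varepsilon_n^3=o(c_n)$. The case $d_n=O(c_n)$ follows from $\varepsilon_n\to0$. For (b), take $s=r$ and $k=0$ in Theorem 4.1(b). □

Both exponents are sharp already for linear programs in three variables.

**Theorem 4.2** (Sharpness for Linear Programs)**.** *Fix a schedule (1.3) and $r>0$ with $k/3\le r<2p+k$. There are nested polyhedra $C_n\subset\mathbb R^3$ and a linear function $J$ such that, for $F_n=\nabla J+c_nI$, we have $\|w_n\|=O(n^{-r})$, while some noise-free trajectory satisfies*

$$\limsup_{n\to\infty}n^{(3r-k)/2}\|x_n\|^2>0. \tag{4.6}$$

*In particular, if $k>0$ and $r=k/3$, then $\|w_n\|=O(c_n^{1/3})$, but $\mathbb E\|u_n\|^2\not\to0$ for every starting point and every noise satisfying $(T_6)$.*

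*Proof.* Write points as $(a,b,h)$, and let $J(a,b,h):=h$.

Step 1 (polyhedral functions). For $j\ge0$, let $I_j:=\{2^j,\dots,2^{j+1}-1\}$ and

$$\nu_j:=2^{-rj},\qquad\gamma_j:=2^{-kj},\qquad\rho_j:=(\nu_j^3/\gamma_j)^{1/4}\le1,\qquad\mu_j:=\gamma_j\rho_j^2=(\gamma_j\nu_j^3)^{1/2}.$$

For $s=\pm1$, define

$$\phi_{j,s}(a,b):=\mu_j\max\Big\{0,\ \ 1-\frac a{\rho_j}-\frac{sb}{\nu_j},\ \ \frac{|a|}{\rho_j}+\frac{|b|}{\nu_j}-2\Big\}.$$

With $N_j:=\mu_j(|a|/\rho_j+|b|/\nu_j)$, we have $N_j-2\mu_j\le\phi_{j,s}\le N_j+\mu_j$. Both $N_j$ and $\mu_j$ are nonincreasing in $j$. Therefore

$$\phi_{j',s'}\le\phi_{j,s}+3\mu_j\qquad(j'\ge j,\ \ s,s'=\pm1). \tag{4.7}$$

Put $M_j:=\lceil\nu_j/\mu_j\rceil$ and $A_j:=\sum_{i\ge j}3\mu_i(M_i+1)$. Since $\mu_i\le\nu_i$, we have $A_j=O(\nu_j)$.

Step 2 (the sets). We define the sets together with a trajectory $x_n=(a_n,b_n,h_n)$ starting at $(0,0,A_0+1)$. The construction is deterministic.

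At $n=2^j$, choose a sign $s_n$ with $s_nb_n\le0$, and put $m_n:=0$. At a later index $n\in I_j$, make a *switch* if $s_{n-1}b_n\ge\nu_j/4$ and $m_{n-1}<M_j$. A switch sets $s_n:=-s_{n-1}$ and $m_n:=m_{n-1}+1$. Otherwise both quantities stay unchanged. Define

$$C_n:=\{(a,b,h):h\ge A_j-3\mu_jm_n+\phi_{j,s_n}(a,b)\},\qquad x_{n+1}:=P_{C_n}(x_n-t_nF_n(x_n)).$$

Then $x_1\in C_1$. The sets are nested by (4.7) and the identity $A_j-3\mu_jM_j=A_{j+1}+3\mu_j$.

The point $(0,s_n\nu_j,A_j-3\mu_jm_n)$ minimizes $J$ on $C_n$. The minimizer $w_n$ of $J+\frac{c_n}2\|\cdot\|^2$ has no larger norm. Hence $\|w_n\|=O(n^{-r})$, and $(T_1)$–$(T_4)$ hold with $\bar u=0$.

Step 3 (the time between switches). Suppose that (4.6) fails, so that $\max_{2^j\le n\le2^{j+1}}\|x_n\|=o(\rho_j)$. Take $j$ large and $n\in I_j$. Projection onto an epigraph has the form

$$x_{n+1}=(1-\alpha_n)x_n-t_n(0,0,1)+\lambda_n(-g_n,1), \tag{4.8}$$

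with $\lambda_n\ge0$ and $g_n\in\partial\phi_{j,s_n}(a_{n+1},b_{n+1})$. Since $x_n\in C_n$, we have $\lambda_n\le t_n\|F_n(x_n)\|\le2t_n$. Thus

$$|b_{n+1}-(1-\alpha_n)b_n|\le2t_n\mu_j/\nu_j=o(\nu_j), \tag{4.9}$$

where the last estimate uses $r<2p+k$.

At the start of $I_j$, and just after each switch, $s_nb_n\le0$. By (4.9), steps of total size at least $\nu_j^2/(8\mu_j)$ are needed before the next switch. All $M_j$ switches therefore need steps of total size at least $\nu_j^3/(8\mu_j^2)=1/(8\gamma_j)$.

On the other hand, $\sum_{n\in I_j}t_n\ge t_0/(2\gamma_j)$, because $p+k\le1$. Put $\omega:=\min(1/16,t_0/2)$. Let $I_j'$ be the shortest initial segment of $I_j$ with $\sum_{n\in I_j'}t_n\ge\omega/\gamma_j$. Then $m_n<M_j$ throughout $I_j'$, and $\sum_{n\in I_j'}\alpha_n\le K$.

Step 4 (drift away from the solution). For $n\in I_j'$, the switching rule gives $s_nb_n<\nu_j/4$. By (4.9), $s_nb_{n+1}\le\nu_j/2$. Also $|a_{n+1}|<\rho_j/2$. The middle term in $\phi_{j,s_n}$ is therefore the only active one at $(a_{n+1},b_{n+1})$, and the first component of $g_n$ is $-\mu_j/\rho_j=-\gamma_j\rho_j$.

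By (4.8), the numbers $\Xi_n:=a_n-\gamma_j\rho_jh_n$ satisfy

$$\Xi_{n+1}=(1-\alpha_n)\Xi_n+\gamma_j\rho_jt_n,\qquad n\in I_j'.$$

Summation over $I_j'$ gives $\omega\rho_j\le K\max_{2^j\le n\le2^{j+1}}|\Xi_n|=o(\rho_j)$, a contradiction. This proves (4.6). The final assertion follows from Lemma 2.1. □

**Remark 4.1** (Optimality of the Rate)**.** Let $k=0$. If $3r/2<p$, Theorem 4.2 shows that the bound in Corollary 4.1(b) cannot be improved to $o(n^{-3r/2})$. If $3r/2\ge p$, use the quadratic example (2.1) with $w_n=0$. Its last $\lceil n^p/2\rceil$ noise terms contribute at least a constant multiple of $n^{-p}$. Thus the exponent $\min(p,3r/2)$ is sharp. In particular, the increment hypothesis behind the exponent $\min(p,2r)$ in [1, Theorem 2.2(b)] cannot be omitted, even for one fixed quadratic functional.

## 5. Concluding Remarks

When only $t_n$, $c_n$, and $w_n$ are known, Theorem 2.1 gives the weakest conditions that guarantee convergence under the basic assumptions. Its necessity statement concerns the whole class of compatible problems, so an individual problem may converge without $(A_2)$. For polynomial schedules with vanishing regularization, a fixed monotone operator enlarges the admissible discretization error by a logarithmic factor, and a fixed convex functional enlarges it from $o(c_n)$ to $o(c_n^{1/3})$. Both gains are sharp and require no change to the algorithm.

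The example in Theorem 3.2 uses spaces of unbounded dimension. We have not determined the monotone threshold in a fixed finite dimension, or the extent to which $(R)$ can be relaxed.

## Appendix A. Auxiliary Lemmas

The recursive inequalities below need only hold for large $n$.

**Lemma A.1** (Negligible Perturbations)**.** *Let $\sum\alpha_n=\infty$, and let $\{b_n\}$ be negligible. If $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+b_n(1+s_n)$, then $s_n\to0$.*

*Proof.* Choose $n_1$ large. Put $n_{j+1}:=1+\max W_{n_j}$ and $\beta_j:=\sum_{m\in W_{n_j}}b_m$, so that $\beta_j\to0$. Iterating $s_{n+1}\le e^{b_n-\alpha_n}s_n+b_n$ gives

$$s_{n_{j+1}}\le e^{\beta_j}(e^{-1}s_{n_j}+\beta_j),\qquad\max_{m\in W_{n_j}}s_m\le e^{\beta_j}(s_{n_j}+\beta_j).$$

The first estimate gives $s_{n_j}\to0$, and the second extends this to the whole sequence. □

**Lemma A.2** (Consequence of Robbins–Siegmund [17])**.** *Let $V_n\ge0$ be adapted and integrable, with $\mathbb E_nV_{n+1}\le(1-\alpha_n)V_n+Kt_n^2(1+V_n)$. If $\sum t_n^2<\infty$ and $\sum\alpha_n=\infty$, then $V_n\to0$ almost surely.*

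*Proof.* The Robbins–Siegmund theorem concerns non-negative adapted sequences with $\mathbb E_nV_{n+1}\le(1+\beta_n)V_n+\chi_n-\zeta_n$ and $\sum(\beta_n+\chi_n)<\infty$. It states that, almost surely, $V_n$ has a finite limit and $\sum\zeta_n<\infty$. Take $\beta_n=\chi_n=Kt_n^2$ and $\zeta_n=\alpha_nV_n$. Since $\sum\alpha_n=\infty$, the limit is zero. □

**Lemma A.3** (Chung [18]; see also [1, Lemma A.3])**.** *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-an^{-\beta})s_n+bn^{-\beta-q}$, where $a,b,q>0$ and $0<\beta\le1$. If $\beta=1$, assume $a>q$. Then $s_n=O(n^{-q})$.*
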